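# The Exact Gap Between Policy Differences and the Sample Complexity of Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits, the cost of finding an $\epsilon$-optimal policy in a class $\Pi$ is governed by a design value $\rho_\Pi$ that involves only differences between policies. Narang, Wagenmaker, Ratliff and Jamieson showed that tabular reinforcement learning (RL) can cost a factor $1/\epsilon$ more. They gave an algorithm whose leading terms are $\rho_\Pi$ and the cost of one reference policy, and asked whether its lower-order term can be removed. We show that no algorithm can remove it, and we determine the largest possible gap. With $S$ states and $H$ decision steps, it is $S^{1-1/H}/\epsilon$, up to logarithms and powers of $H$. For fixed $H$, instances with $\rho_\Pi\le r$ have sample complexity $\widetilde\Theta\big(\frac r\epsilon\min\{r^{H-1},S^{1-1/H}\}\big)$. The matching algorithm joins transitions from different episodes, certifies its own estimates, and has no dependence on the number of actions.

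## 1 Introduction

The strategies compared in an A/B test often act alike most of the time. Only their disagreements bear on which is best, so one hopes to pay only for those. For PAC identification of an $\epsilon$-optimal policy in a class $\Pi$, this hope is expressed by

$$
\rho_\Pi=\sum_{h=1}^H\ \inf_{\pi_{\rm exp}}\ \max_{\pi\in\Pi}\ \frac{1}{\max\{\epsilon,\Delta(\pi)\}^2}\sum_{s,a}\frac{(\phi^\star_h(s,a)-\phi^\pi_h(s,a))^2}{\phi_h^{\pi_{\rm exp}}(s,a)}. \tag{1.1}
$$

Here $\phi_h^\pi$ is the state-action distribution of $\pi$ at step $h$, $\phi_h^\star$ is that of the best policy in $\Pi$, and $\Delta(\pi)$ is the gap between their values.

In contextual bandits, $\rho_\Pi$ is essentially the sample complexity [2]. Narang et al. [1] found a Markov decision process (MDP) with $\rho_\Pi=O(1)$ that requires $\Omega(1/\epsilon)$ episodes. They traced the excess to the cost $U_\Pi$ of estimating a reference policy. With $S$ states and $A$ actions, their algorithm PERP uses

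$$
\widetilde O\Big(H^4\rho_\Pi+HU_\Pi+\mathrm{poly}(S,A,H)\,\epsilon^{-5/3}\Big) \tag{1.2}
$$

episodes. Only the last term involves $S$ and $A$ explicitly, and they ask whether it is needed. More generally, *how much harder than $\rho_\Pi$ can tabular RL be?*

To see where a larger gap comes from, consider a maze with $H$ layers that the candidate policies enter with probability $4\epsilon$. A state of the maze consists of a position and a sign. Each of $k$ actions permutes the positions and may flip the sign, and the final reward is one if the sign is positive. The candidates are the $k^H$ fixed action sequences. One of them always ends with a positive sign, while the others do so about half the time.

Uniform exploration covers every candidate, so $\rho_\Pi$ is at most linear in $k$. Yet the observed signs are pure noise until the learner has seen all $H$ transitions of one path of the good candidate. We prove that this takes order $kS^{1-1/H}$ visits to the maze, however the learner explores.

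**Contributions.**

1. We prove a lower bound of $\Omega(AS^{1-1/H}/\epsilon)$ on instances with $\rho_\Pi+U_\Pi=O(HA/\epsilon)$ and $\log|\Pi|=H\log A$. So the last term of (1.2) cannot be dropped. On a second family, the sample complexity exceeds $\rho_\Pi+U_\Pi$ by a factor $\Omega(S^{1-1/H}/(H\epsilon))$.
2. We show that no larger gap exists. Our algorithm STITCH uses $\widetilde O(\mathrm{poly}(H)(1+\rho_\Pi)S^{1-1/H}/\epsilon)$ episodes on every instance.
3. For fixed $H$, we determine the minimax sample complexity in terms of $(\rho_\Pi,S,\epsilon)$ up to logarithms, and likewise with coverability in place of $\rho_\Pi$.
4. For contextual bandits, we replace the lower-order term of [1] by $\widetilde O(1/\epsilon)$. The dependence on $S$ is therefore specific to RL.

## 2 Related Work

**Instance-Dependent Policy Identification.** The quantity $\rho_\Pi$ comes from contextual bandits [2]. For MDPs, Wagenmaker and Jamieson [3] introduced design-based policy elimination, and Al-Marjani et al. [4] proved a lower bound of the form (1.1) for Gaussian rewards. The closest work is [1], whose reference policy and elimination scheme we adopt. Its separating example has four states, and its cost is fully accounted for by $U_\Pi$. Kone and Jamieson [5] attain the optimal rate for exact identification as $\delta\to0$, whereas our lower bound concerns fixed confidence. Wagenmaker and Foster [6] show that instance-optimal regret requires lower-order terms in general.

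**Agnostic Policy Learning.** Large state spaces are known to make policy learning hard [7, 8]. Krishnamurthy et al. [9] prove a $2^{\Omega(H)}$ lower bound with coverability two and $2^{O(H)}$ states. This already indicates that some power of $S$ is unavoidable when $H$ grows like $\log S$. Later work sharpens the horizon dependence under resets [10] and characterizes the worst-case complexity of a policy class [11]. To our knowledge, the exponent $1-1/H$, its joint dependence with $\rho_\Pi$ and $\epsilon$, and an algorithm attaining it are new.

**Techniques.** Hiding a signal in a product of random edge signs goes back to the bipartiteness lower bound of Goldreich and Ron [12]. Our main estimator is a clipped form of marginalized importance sampling [13]. For very large $S$ we use truncated trajectory importance sampling [14].

## 3 Preliminaries and Problem Setting

**Tabular MDPs.** An episode starts from a fixed state and passes through a *prefix* without rewards. This is followed by $H$ *decision steps* with rewards $R_h\in[0,1]$. There are $S$ states per step and $A$ actions. Transitions and reward laws are unknown and may depend on the step. The class $\Pi$ consists of at least two deterministic Markov policies, called *candidates*, which all act alike in the prefix. The learner may play any action at any step.

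An empty prefix gives the model of [1]. Conversely, each of our instances is one of theirs once the prefix is counted in the horizon. Our lower bound uses a prefix of two steps, and their separating example has a one-step prefix and $H=1$. A contextual bandit has $H=1$ and a prefix in which actions have no effect.

We write $V^\pi$, $V_h^\pi$, $Q_h^\pi$ for values, and $w_h^\pi$, $\phi_h^\pi$ for the state and state-action distributions at decision step $h$.

**PAC Policy Identification.** Let $\pi^\star$ be a best candidate, $\Delta(\pi)=V^{\pi^\star}-V^\pi$, and $0<\epsilon\le1/4$. An algorithm is $(\epsilon,\delta)$-PAC if, with probability at least $1-\delta$, it stops and returns $\hat\pi\in\Pi$ with $\Delta(\hat\pi)\le\epsilon$. Its number of episodes is $\tau$.

Let $\rho_h$ be the $h$-th summand of (1.1), with $0/0=0$. The reference-policy term of [1] and the coverability coefficient [15] are

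$$
U_\Pi=\max_{\pi\in\Pi}\frac{\sum_h\mathbb E_{s\sim w_h^{\pi^\star}}\big(Q_h^\pi(s,\pi_h(s))-Q_h^\pi(s,\pi^\star_h(s))\big)^2}{\max\{\epsilon,\Delta(\pi)\}^2},
\qquad
C_\Pi=\max_h\sum_{s,a}\max_{\pi\in\Pi}\phi_h^\pi(s,a).
$$

The letter $c$ denotes a large absolute constant, and $c_H$ a large constant depending on $H$. Tildes hide polylogarithmic factors, including powers of $\log|\Pi|$.

## 4 How Far Can Tabular RL Be from $\rho_\Pi$?

### 4.1 Main Results

**Theorem 1.** *Let $H,m,k$ be positive integers with*

$$
k\ge16\,m^{1/H}\log(16Hm),\qquad m\ge8\log(16k^H). \tag{4.1}
$$

*There are a class of $k^H$ candidates and two families of MDPs with $S=2m+1$ such that:*

1. *In family (a), $A=k$ and $\rho_\Pi\le16Hk/\epsilon$.*
2. *In family (b), $A\le k\max\{1,m^{-1/H}\epsilon^{-2}\}$ and $\rho_\Pi\le64Hk$.*
3. *In both, $U_\Pi\le4H/\epsilon$ and $C_\Pi\le1+8k\epsilon$.*
4. *If an algorithm is $(\epsilon,1/16)$-PAC on either family, then on some member of that family, with probability at least $1/2$,*
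$$
\tau>\frac{k\,m^{1-1/H}}{2^{11}\,\epsilon}.
$$

After the prefix, these MDPs are deterministic. In family (a), the best candidate is optimal among all policies, and for $H\ge\log S$ the bound is $\Omega(SA/\epsilon)$. The next theorem matches the lower bound.

**Theorem 2.** *Let $T=c\min\{H^7(1+\rho_\Pi),\,H^3C_\Pi/\epsilon\}$ and $\beta=\log\big(|\Pi|\log(HT/\epsilon)/\delta\big)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal candidate after*

$$
O\Big(\frac{H^3\beta^2}{\epsilon}\;T\,\min\{T,S^{1/H}\}^{H-1}\Big)
$$

*episodes. It does not need to know $\rho_\Pi$ or $C_\Pi$.*

Together they give the size of the gap.

**Corollary 1.** *On every instance, $\widetilde O(H^{10}S^{1-1/H}/\epsilon)\cdot(1+\rho_\Pi)$ episodes suffice. If $S\ge cH\log(HS/\epsilon)$, then every $(\epsilon,1/16)$-PAC algorithm has*

$$
\mathbb E\tau=\Omega\Big(\frac{S^{1-1/H}}{H\epsilon}\Big)\cdot\Big(\rho_\Pi+U_\Pi+\frac1\epsilon\Big)
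$$

*on some instance with $\log|\Pi|=O(H\log(HS/\epsilon))$.*

### 4.2 The Main Insight: Counting Stitched Paths

This subsection gives intuition only. The proofs are in the appendices.

Suppose that $n\gg S$ episodes enter the maze. Each position is then the endpoint of about $n/S$ observed transitions. Adaptive exploration cannot raise this number much, because a new transition lands at a random position. Tracing backwards from the last layer, the observations can be stitched into at most about $n(n/S)^{H-1}$ complete paths. Each path informs us about one candidate, so we need

$$
n\,(n/S)^{H-1}\gtrsim k^H,\qquad\text{that is,}\qquad n\gtrsim kS^{1-1/H}.
$$

The upper bound shows that every MDP is as easy as a maze with $k\approx\rho_\Pi$. Apart from probability about $\epsilon$, a typical candidate plays only actions shared by a $1/\rho_\Pi$ fraction of the candidates. It also visits only states at which many episodes meet, and the estimator stitches at those states.

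## 5 Achieving Theorem 2: The STITCH Algorithm

Fix a reference policy $\bar\pi\in\Pi$ and a nonempty set $G\subseteq\Pi$ of candidates still to be evaluated. Write $\mathbb E_G$ for the average over $\pi\in G$. Let $\bar\phi_h=\mathbb E_G\phi_h^\pi$, and let $\lambda_h(s,a)$ be the fraction of $G$ that plays $a$ at $(h,s)$.

For a candidate $\pi$, let $\sigma$ be the first step with $\pi_h(s_h)\ne\bar\pi_h(s_h)$, or $\infty$ if there is none. Put

$$
D^\pi=V^\pi-V^{\bar\pi},\qquad\psi_h^\pi(s)=\mathbb P_\pi(\sigma\le h,\ s_h=s).
$$

When $\pi,h,s$ are fixed, $x$ denotes the pair $(s,\pi_h(s))$. For $t\ge1$, define the *uncovered mass*

$$
u(t)=\mathbb E_G\sum_{h,s}\psi_h^\pi(s)\Big[\min\Big\{1,\frac1{t\lambda_h(x)}\Big\}+\min\Big\{1,\frac{\psi_h^\pi(s)}{t\bar\phi_h(x)}\Big\}\Big].
$$

**Lemma 1.** *If $\max\{\epsilon,\Delta(\pi)\}\le g$ for all $\pi\in G\cup\{\bar\pi\}$, then*
$$
u(t)\le\min\big\{8H^{3/2}g\sqrt{\rho_\Pi/t},\ 2HC_\Pi/t\big\}.
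$$

This controls only an average over $G$, and the learner does not know which candidates are well covered. Our estimator therefore reports its own error bar $\hat z^\pi$.

**Lemma 2.** *Let $t,L\ge1$ and $0<\eta\le1$. There is a procedure* ESTIMATE$(G,\bar\pi,t,\eta,L)$ *that uses $O(HLt\min\{2t,S^{1/H}\}^{H-1}/\eta)$ episodes and returns $\hat D^\pi$ and $\hat z^\pi\ge0$ for all $\pi\in G$, such that:*

*(i) for each $\pi\in G$, with probability at least $1-6e^{-L}$, we have $|\hat D^\pi-D^\pi|\le6H(\hat z^\pi+2H\eta)$;*

*(ii) $\mathbb E_G\,\mathbb E\hat z^\pi\le3H(\eta+u(t))$.*

**Algorithm 1 (STITCH).** Set $\iota=\lceil\log_2(H/\epsilon)\rceil$, $J=\lceil\log_2(2\iota|\Pi|/\delta)\rceil$ and $\Pi_0=\Pi$. For epochs $\ell=0,\dots,\iota-1$:

1. Set $g=H2^{-\ell}$, $\eta=g/(700H^2)$ and $G=\Pi_\ell$. Choose any $\bar\pi\in\Pi_\ell$.
2. For $t=1,2,4,\dots$, repeat the following $J$ times, going to step 3 as soon as $G$ is empty.
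   - Call ESTIMATE, with $L=\log(24i^2|\Pi|/\delta)$ if this is the $i$-th call overall.
   - For each $\pi\in G$ with $\hat z^\pi\le12H\eta$, store $\hat D^\pi$ and delete $\pi$ from $G$.
3. Let $\Pi_{\ell+1}$ consist of the candidates in $\Pi_\ell$ whose stored estimate is within $g/4$ of the largest.

Return any member of $\Pi_\iota$.

## 6 What Happens in Special Cases?

**Fixed Horizon.** Let $N^\star(r)$ be the least $N$ such that some $(\epsilon,1/16)$-PAC algorithm has $\mathbb P(\tau\le N)\ge3/4$ on all instances with $S$ states, $|\Pi|\le r^H$ and $\rho_\Pi\le r$. The number of actions is unrestricted.

**Corollary 2.** *Fix $H$. If $r\ge c_H$ and $S\ge c_H\log r$, then*
$$
N^\star(r)=\widetilde\Theta\Big(\frac r\epsilon\min\{r^{H-1},\,S^{1-1/H}\}\Big).
$$
*The same holds if the constraint $\rho_\Pi\le r$ is replaced by $C_\Pi\le r\epsilon$, provided $r\epsilon\ge2$.*

Thus the best guarantee free of $S$ and $A$ is of order $\rho_\Pi^H/\epsilon$. Under coverability $C\ge2$, the rate is $\frac C{\epsilon^2}\min\{(C/\epsilon)^{H-1},S^{1-1/H}\}$.

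**Contextual Bandits.** Here a different action distribution turns the factor $1/\epsilon$ into an additive term.

**Corollary 3.** *In a contextual bandit with unknown context distribution, $\widetilde O(\rho_\Pi+1/\epsilon)$ samples suffice, with no dependence on the number of contexts or actions.*

## 7 Discussion

Policy differences and one reference policy do not account for the whole cost of policy identification. The learner must also connect transitions across steps, and in the worst case the total exceeds $\rho_\Pi+U_\Pi$ by a factor of about $S^{1-1/H}/\epsilon$.

**Limitations and Future Work.** Our bounds leave gaps of logarithms and powers of $H$, and of $H^{O(H)}$ in the bound free of $S$. The upper bound assumes deterministic candidates and enumerates $\Pi$. The lower bound uses the requirement, shared with [1], that the output belong to $\Pi$. Tightness refers to guarantees that do not depend on $A$: for fixed $S$ and $A$ and small $\epsilon$, (1.2) can be better than Theorem 2. We do not determine whether its exponent $5/3$ can be lowered.

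## References

1. A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856, 2024.
2. Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357, 2022.
3. A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575, 2022.
4. A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.
5. C. Kone, K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921, 2026.
6. A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466, 2023.
7. A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
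8. Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
9. A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
10. G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
11. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.
12. O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.
13. T. Xie, Y. Ma, Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. NeurIPS, 2019.
14. D. Precup, R. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.
15. T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

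## A Lower Bound

Throughout this appendix,

$$
p=4\epsilon,\qquad n=\frac{k\,m^{1-1/H}}{16},\qquad N=\frac n{32p}=\frac{k\,m^{1-1/H}}{2^{11}\epsilon},\qquad K=\Big\lceil\frac{1+N/m}p\Big\rceil .
$$

By (4.1), $n/m\ge\log(16Hm)$ and $k\ge16$.

### A.1 The Family of Instances

**The maze.** At each decision step, the states are the pairs $(v,b)\in[m]\times\{\pm1\}$ and an absorbing state $\bot$. An *edge* is a triple $(h,v,a)\in[H]\times[m]\times[k]$, and it carries a sign $\chi_h(v,a)$. For $h<H$ and $a\in[k]$, let $f_{h,a}$ be a permutation of $[m]$.

At step $h<H$, action $a\in[k]$ moves $(v,b)$ to $(f_{h,a}(v),\,b\chi_h(v,a))$. At step $H$, it pays $\mathbf 1\{b\chi_H(v,a)=1\}$. All other rewards are zero, and actions outside $[k]$ lead to $\bot$.

**The prefix.** The first step leads to a uniformly random door $j\in[m]$. At a door, action 1 enters the maze with probability $p$, at $(v,+1)$ with $v$ uniform. One further action enters at a uniformly random $(v,b)$ with probability $q$:

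- In family (a), it is action 2, and $q=p$.
- In family (b), it is a secret action $a_j\in\{2,\dots,K+1\}$, and $q=1$.

All remaining probability goes to $\bot$.

**The candidates.** For $\theta\in[k]^H$, the policy $\pi_\theta$ plays $\theta_h$ in the maze at step $h$, and action 1 elsewhere. A *$\theta$-path* is a sequence of edges $(h,v_h,\theta_h)_{h\le H}$ with $v_{h+1}=f_{h,\theta_h}(v_h)$. There are $m$ such paths, and they are edge-disjoint. Call a path *positive* if its signs multiply to $1$. The value of $\pi_\theta$ is $p$ times the fraction of $\theta$-paths that are positive.

**The distributions.** Under $\mathbb Q_0$, all permutations, signs and secret actions are independent and uniform. Let $\mathbb Q_\theta$ be $\mathbb Q_0$ conditioned on every $\theta$-path being positive. This event has probability $2^{-m}$ for any permutations and secrets, so their law is unchanged. Each family is the union of the supports of the $\mathbb Q_\theta$.

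### A.2 Proof of Theorem 1, Parts 1–3

Family (b) needs $\max\{k,K+1\}$ actions. Put $y=km^{-1/H}\epsilon^{-2}$. By (4.1), $y\ge128/\epsilon\ge512$. Hence $K+1\le2+y/512+y/8192\le y$.

Let $\pi_{\rm exp}$ take the second entrance and then play uniformly on $[k]$. Each action permutes the maze states, so $\pi_{\rm exp}$ gives mass $q/(2mk)$ to each of the $2mk$ maze pairs at every step. A candidate gives mass $p/m$ to $m$ of these pairs, and $1-p$ to $(\bot,1)$. Therefore

$$
\rho_h\le\frac1{\epsilon^2}\cdot2m\Big(\frac pm\Big)^2\cdot\frac{2mk}q=\frac{64k}q,
\qquad C_\Pi\le1+2mk\cdot\frac pm=1+8k\epsilon .
$$

Returns lie in $[0,1]$ and the candidates differ only in the maze, so $U_\Pi\le Hp/\epsilon^2=4H/\epsilon$. ∎

### A.3 Proof of Theorem 1, Part 4

Run the algorithm, but abort it when it is about to exceed $N$ episodes or $n$ entries to the maze. Let $O_\theta$ be the event that it returns $\pi_\theta$ without being aborted. Let $E_\theta$ be the event that it traverses every edge of some $\theta$-path, not necessarily in one episode.

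**Step 1: incomplete paths reveal nothing.** Condition on all randomness except the signs. The run is then a decision tree that queries a sign whenever it traverses a new edge. Under $\mathbb Q_\theta$, the signs on a set of edges containing no whole $\theta$-path are independent and uniform. So every leaf outside $E_\theta$ has the same probability under $\mathbb Q_\theta$ and $\mathbb Q_0$. Taking complements,

$$
\mathbb Q_\theta(O_\theta)\le\mathbb Q_\theta(O_\theta\cup E_\theta)=\mathbb Q_0(O_\theta\cup E_\theta). \tag{A.1}
$$

**Step 2: few paths are completed.** Work under $\mathbb Q_0$. Fix $h<H$ and a position $v'$ at step $h+1$. Call a newly traversed edge $(h,v,a)$ *early* if fewer than $m/2$ edges with the same $(h,a)$ were traversed before it, and *late* otherwise.

Given the past, the endpoint of an early edge is uniform on more than $m/2$ positions. At most $n$ edges are traversed at step $h$. So the number $X$ of early edges ending at $v'$ satisfies

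$$
\mathbb E\,3^X\le(1+4/m)^n\le e^{4n/m},\qquad\mathbb Q_0(X>6n/m)\le e^{-(6\log3-4)n/m}\le\frac1{16Hm}.
$$

At most $2n/m$ actions have a late edge at step $h$, and each action has only one edge ending at $v'$. By a union bound, with probability at least $15/16$, every position at every step is the endpoint of at most $8n/m$ traversed edges.

On this event, count the fully traversed paths backwards from their last edge. There are at most

$$
n(8n/m)^{H-1}=8^{H-1}(k/16)^H\le k^H/16 .
$$

Each path belongs to one $\theta$, so $k^{-H}\sum_\theta\mathbb Q_0(E_\theta)\le2/16$. The events $O_\theta$ are disjoint, so (A.1) gives

$$
k^{-H}\sum_\theta\mathbb Q_\theta(O_\theta)\le k^{-H}+\tfrac2{16}\le\tfrac3{16}. \tag{A.2}
$$

**Step 3: entries are rare.** Work under $\mathbb Q_\theta$, and consider the first $\lfloor N\rfloor$ episodes of the run without aborting. The expected number of entries through non-secret actions is at most $pN$.

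In family (b), draw the doors in advance, and let $n_j\sim\mathrm{Bin}(\lfloor N\rfloor,1/m)$ count the occurrences of door $j$. Condition on everything except $a_j$. Until $a_j$ is played at door $j$, the run coincides with the run in which that door has no secret entrance. The latter run tries at most $n_j$ actions there. So $a_j$ is found with probability at most $n_j/K$, and it is then used at most $n_j$ times. The expected number of secret entries is at most

$$
\sum_j\frac{\mathbb En_j^2}K\le\frac{N+N^2/m}K\le pN .
$$

In either family, more than $n$ entries occur with probability at most $2pN/n=1/16$.

**Step 4: only $\pi_\theta$ is correct.** Let $\theta'\ne\theta$, and choose $h$ with $\theta'_h\ne\theta_h$. Under $\mathbb Q_\theta$, the signs $\chi_h(\cdot,\theta'_h)$ are uniform and independent of each other and of everything else. Each $\theta'$-path contains a different one, so the number of positive $\theta'$-paths is $\mathrm{Bin}(m,1/2)$.

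By Hoeffding's inequality and (4.1), except with probability $k^He^{-m/8}\le1/16$, all candidates other than $\pi_\theta$ have value below $3p/4=V^{\pi_\theta}-\epsilon$.

**Conclusion.** Draw $\theta$ uniformly, and then draw the MDP from $\mathbb Q_\theta$. If $\tau\le N$, then the output is not $\epsilon$-optimal, or the exceptional event of Step 3 or Step 4 occurs, or $O_\theta$ occurs. By (A.2), $\mathbb P(\tau\le N)\le\frac3{16}+\frac3{16}<\frac12$. The same inequality therefore holds for some fixed member of the family. ∎

## B Upper Bound

### B.1 Notation and Concentration

Put $\kappa=S^{1/H}$ and $d^\pi=\mathbb P_\pi(\sigma\le H)$. The trajectory up to $s_\sigma$ has the same law under $\pi$ and $\bar\pi$. Moreover,

$$
\|\psi_h^\pi\|_1\le\|\psi_H^\pi\|_1=d^\pi,\qquad\mathbb E_Gd^\pi/t\le u(t). \tag{B.1}
$$

All episodes below follow the candidates' common behavior in the prefix.

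We use a standard form of Freedman's inequality. If $X_i$ are martingale differences with $|X_i|\le B$, then with probability at least $1-2e^{-L}$,

$$
\Big|\sum_iX_i\Big|\le\frac1B\sum_i\mathbb E[X_i^2\mid\text{past}]+BL. \tag{B.2}
$$

This follows from Markov's inequality and $e^y\le1+y+y^2$ for $|y|\le1$. In particular, let $\hat z$ be the average of $n$ i.i.d. variables in $[0,B']$ with mean $z$. Taking $B=2B'/n$ shows that, with the same probability,

$$
z\le2\hat z+4B'L/n. \tag{B.3}
$$

### B.2 Proof of Lemma 1

Let $v_h(x)=\big(\mathbb E_G(\phi_h^\pi(x)-\phi_h^{\bar\pi}(x))^2\big)^{1/2}$. This is at least the standard deviation of $\phi_h^\pi(x)$ over $G$. For any $\pi_{\rm exp}$, Cauchy–Schwarz gives

$$
\sum_xv_h(x)\le\Big(\mathbb E_G\sum_x\frac{(\phi_h^\pi(x)-\phi_h^{\bar\pi}(x))^2}{\phi_h^{\pi_{\rm exp}}(x)}\Big)^{1/2}. \tag{B.4}
$$

By the triangle inequality through $\phi_h^\star$, the infimum of the right side is at most $2g\sqrt{\rho_h}$. Hence $\Sigma:=\sum_{h,x}v_h(x)\le2g\sqrt{H\rho_\Pi}$.

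A deviation from $\bar\pi$ uses a pair with $\phi_h^{\bar\pi}(x)=0$, and such pairs have $\bar\phi_h(x)\le v_h(x)$. Thus $\mathbb E_Gd^\pi\le\Sigma$.

Fix $h$, drop it from the notation, and apply $\min\{1,y\}\le\sqrt y$ to both terms of $u(t)$. Note that $\psi^\pi(s)\le\phi^\pi(x)$.

For the first term, $\phi^\pi(x)$ vanishes outside a fraction $\lambda(x)$ of $G$. So $\bar\phi^2\le\lambda\,\mathbb E_G(\phi^\pi)^2$, which gives $\bar\phi\sqrt{1/\lambda-1}\le v$. Since $\lambda^{-1/2}\le1+\sqrt{1/\lambda-1}$,

$$
\mathbb E_G\sum_s\frac{\psi^\pi(s)}{\sqrt{\lambda(x)}}\le\mathbb E_Gd^\pi+\sum_xv(x).
$$

For the second term,

$$
\psi^\pi\sqrt{\psi^\pi/\bar\phi}\le\psi^\pi+\sqrt{\psi^\pi/\bar\phi}\,(\psi^\pi-\bar\phi)_+\le\psi^\pi+\sqrt{\phi^\pi/\bar\phi}\;|\phi^\pi-\bar\phi| .
$$

By Cauchy–Schwarz, the last summand has average at most $v(x)$ over $G$. So the same bound holds. Summing both terms over $h$ gives $u(t)\le2(H+1)\Sigma/\sqrt t$, which proves the first claim.

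For the second claim, use $\min\{1,y\}\le y$. Both $\bar\phi/\lambda$ and $\mathbb E_G(\phi^\pi)^2/\bar\phi$ are at most $\max_\pi\phi^\pi$, so each term contributes at most $C_\Pi/t$ per step. ∎

### B.3 Proof of Lemma 2 when $2t\ge\kappa$

Set

$$
n=\lceil Lt\kappa^{H-1}/\eta\rceil,\qquad\gamma_0=1/n,\qquad\gamma_h=t\kappa^{h-1}/n\quad(1\le h\le H).
$$

The $\gamma_h$ are nondecreasing, and $L\gamma_H\le\eta$.

**Data.** Collect $n$ reference episodes of $\bar\pi$. For each $h$, collect two batches of $n$ fresh episodes. Each of these follows an independent uniform draw from $G$ until it reaches $s_h$. In the first batch, that policy also chooses $a_h$. In the second, $a_h\sim\lambda_h(s_h,\cdot)$. Keep only the step-$h$ transitions $(s,a,R,s')$, forming a multiset $\mathcal D_h$. This uses $(2H+1)n$ episodes.

Let $N_h(x)$ count first-batch transitions from $x$, and let $N_h'(s)$ count second-batch transitions from $s$. Put

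$$
M_h(x)=N_h(x)+N_h'(s)\lambda_h(x).
$$

Let $\mathcal F$ be generated by the starting pairs of all first-batch transitions and the starting states of all second-batch transitions. Given $\mathcal F$, the reference episodes and the kept transitions are mutually independent, and $M_h(x)$ is the expected number of transitions in $\mathcal D_h$ from $x$.

**Estimator.** Fix $\pi\in G$, and let $\mathcal D_h^\pi$ consist of the transitions in $\mathcal D_h$ with $a=\pi_h(s)$. Over the reference episodes, let

- $\hat q_h(s)$ be the frequency of $\{\sigma=h,\ s_h=s\}$;
- $\hat d$ be the frequency of $\{\sigma\le H\}$;
- $\hat Y$ be the average of $\sum_{h\ge\sigma}R_h$.

Starting from $\hat\psi_1=\hat q_1$, define

$$
\omega_h(s)=\min\Big\{\gamma_h,\frac{\hat\psi_h(s)}{M_h(x)}\Big\},\qquad
\hat\psi_{h+1}=\hat q_{h+1}+\sum_{(s,a,R,s')\in\mathcal D_h^\pi}\omega_h(s)\,e_{s'},
$$

where $e_{s'}$ is a unit vector, and $\omega_h(s)=\gamma_h$ if $M_h(x)=0$. Return

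$$
\hat D^\pi=\sum_h\sum_{\mathcal D_h^\pi}\omega_h(s)R-\hat Y,\qquad
\hat z^\pi=\frac{\hat d}t+\sum_h\hat z_h,\qquad
\hat z_h=\sum_s\hat\psi_h(s)\frac{\omega_h(s)}{\gamma_h}.
$$

**Proof of (i).** Write $V_h=V_h^\pi$, with $V_{H+1}=0$, and define

$$
\begin{aligned}
\xi_0&=\sum_h\langle\hat q_h,V_h\rangle-\hat Y-D^\pi,\\
\xi_h&=\sum_{\mathcal D_h^\pi}\omega_h(s)\big(R+V_{h+1}(s')\big)-\sum_s\omega_h(s)M_h(x)V_h(s),\\
\zeta_h&=\sum_s\big(\hat\psi_h(s)-\omega_h(s)M_h(x)\big)V_h(s).
\end{aligned}
$$

The recursion for $\hat\psi$ telescopes to $\hat D^\pi-D^\pi=\xi_0+\sum_{h=1}^H(\xi_h-\zeta_h)$.

A summand of $\zeta_h$ is nonzero only if $\omega_h(s)=\gamma_h$. Hence $0\le\zeta_h\le H\hat z_h$.

Condition on $\mathcal F$ and the reference episodes, and reveal $\mathcal D_1,\dots,\mathcal D_H$ in order. The weights $\omega_h$ are determined before $\mathcal D_h$ is revealed. So $\xi_h$ is a sum of martingale differences bounded by $H\gamma_H$, with total conditional variance at most

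$$
H^2\sum_s\omega_h(s)^2M_h(x)\le H^2\gamma_h\hat z_h .
$$

By (B.2), $|\sum_{h\ge1}\xi_h|\le H\sum_h\hat z_h+H\eta$.

Finally, $\xi_0+D^\pi$ is the average over the reference episodes of $\mathbf 1\{\sigma\le H\}\big(V_\sigma(s_\sigma)-\sum_{h\ge\sigma}R_h\big)$. This variable has mean $D^\pi$, absolute value at most $H$, and second moment at most $H^2d^\pi$. Applying (B.2) with $B=2Ht/n$, and then (B.3), gives

$$
|\xi_0|\le\frac{Hd^\pi}{2t}+2H\eta\le\frac{H\hat d}t+4H\eta .
$$

Altogether, $|\hat D^\pi-D^\pi|\le2H\hat z^\pi+5H\eta$ with probability at least $1-6e^{-L}$.

**A moment bound.** Let $\Gamma_h=\sum_{j=0}^{h-1}\gamma_j$. We claim that

$$
\mathbb E[\hat\psi_h(s)\mid\mathcal F]\le\psi_h^\pi(s),\qquad
\mathbb E[\hat\psi_h(s)^2\mid\mathcal F]\le\psi_h^\pi(s)^2+\Gamma_h\psi_h^\pi(s). \tag{B.5}
$$

Fix $(h,s)$. For $j\le h$, let $p_j(y)$ be the probability that $\pi$, started from $y$ at step $j$, is at $s$ at step $h$. Put

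$$
F_j=\langle\hat\psi_j,p_j\rangle+\sum_{j<i\le h}\langle\hat q_i,p_i\rangle .
$$

Then $F_h=\hat\psi_h(s)$. Also, $F_1$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\psi_h^\pi(s)$, so its variance is at most $\gamma_0\psi_h^\pi(s)$.

To pass from $F_j$ to $F_{j+1}$, we replace $\langle\hat\psi_j,p_j\rangle$ by $\sum_{\mathcal D_j^\pi}\omega_j(y)p_{j+1}(y')$, where $y$ and $y'$ are the endpoints of a transition. Given the past, this is a sum of independent terms in $[0,\gamma_j]$. Its mean is

$$
\sum_y\omega_j(y)M_j(y,\pi_j(y))\,p_j(y)\le\langle\hat\psi_j,p_j\rangle .
$$

Therefore $\mathbb E[F_{j+1}\mid\text{past}]\le F_j$ and $\mathbb E[F_{j+1}^2\mid\text{past}]\le F_j^2+\gamma_jF_j$. Induction gives (B.5).

**Proof of (ii).** By (B.5),

$$
\mathbb E\hat z_h\le\sum_s\psi_h^\pi(s)\,\mathbb E\alpha_h(s),\qquad
\alpha_h(s)=\min\Big\{1,\frac{\psi_h^\pi(s)+\Gamma_h}{\gamma_hM_h(x)}\Big\}.
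$$

Call $s$ *frequent* if $N_h'(s)\ge t/\kappa$, and *rare* otherwise.

The second-batch states are i.i.d. from $\mathbb E_Gw_h^\pi$, which dominates $\mathbb E_G\psi_h^\pi$. So the contribution of rare states to $\mathbb E_G\mathbb E\hat z_h$ is at most the probability that one more draw lands on a rare state. In that case, its state occurs at most $\lceil t/\kappa\rceil$ times among the $n+1$ draws. At most $S\lceil t/\kappa\rceil$ draws have this property. By exchangeability and $2t\ge\kappa$, the contribution is at most

$$
\frac{S\lceil t/\kappa\rceil}{n+1}\le\frac{3t\kappa^{H-1}}n\le3\eta .
$$

For frequent states, we show that

$$
\mathbb E\big[\alpha_h(s)\mathbf 1\{s\text{ frequent}\}\big]\le2H\min\Big\{1,\frac1{t\lambda_h(x)}\Big\}+2\min\Big\{1,\frac{\psi_h^\pi(s)}{t\bar\phi_h(x)}\Big\}. \tag{B.6}
$$

This is trivial if $\lambda_h(x)<1/t$, so assume $\lambda_h(x)\ge1/t$. We have $\Gamma_h\le2H\gamma_h/\kappa$, where for $h=1$ we use $2t\ge\kappa$. At a frequent state, $M_h(x)\ge t\lambda_h(x)/\kappa$. Hence

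$$
\frac{\Gamma_h}{\gamma_hM_h(x)}\le\frac{2H}{t\lambda_h(x)} .
$$

By Jensen's inequality, (B.6) now follows from

$$
\mathbb E\Big[\frac{\mathbf 1\{s\text{ frequent}\}}{\gamma_hM_h(x)}\Big]\le\frac2{t\bar\phi_h(x)} .
$$

To check this, use $\mathbb E[1/(1+\mathrm{Bin}(n,y))]\le1/(ny)$ in each of two cases.

- If $h\ge2$, a frequent state has $M_h(x)\ge(N_h(x)+1)/\kappa$. Here $N_h(x)\sim\mathrm{Bin}(n,\bar\phi_h(x))$ and $n\gamma_h\ge t\kappa$.
- If $h=1$, a frequent state has $M_1(x)\ge(N_1'(s)+1)\lambda_1(x)/2$. All candidates share the distribution $w_1$, so $N_1'(s)\sim\mathrm{Bin}(n,w_1(s))$ and $\bar\phi_1(x)=w_1(s)\lambda_1(x)$. Also $n\gamma_1=t$.

Summing over $h$ and $s$ and using (B.1) gives $\mathbb E_G\mathbb E\hat z^\pi\le u(t)+3H\eta+2Hu(t)$, which proves (ii). ∎

### B.4 Proof of Lemma 2 when $2t<\kappa$

Let $\bar W=(2t)^H$. Collect $n=\lceil L\bar W/\eta\rceil$ episodes of the policy

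$$
\mu_h(a\mid s)=\tfrac12\mathbf 1\{a=\bar\pi_h(s)\}+\tfrac12\lambda_h(s,a).
$$

Write $\mu_h^\pi=\mu_h(\pi_h(s_h)\mid s_h)$, and say that $\pi$ is *cut* at step $h$ if $\mu_h^\pi<1/(2t)$. The reference policy is never cut. Define

$$
W_h^\pi=\prod_{j\le h}\frac{\mathbf 1\{a_j=\pi_j(s_j),\ \pi\text{ is not cut at }j\}}{\mu_j^\pi}.
$$

Let $\hat D^\pi$ and $\hat z^\pi$ be the sample means of

$$
Y=\mathbf 1\{\sigma\le H\}(W_H^\pi-W_H^{\bar\pi})\sum_hR_h,\qquad
Z=\sum_hW_{h-1}^\pi\mathbf 1\{\sigma\le h\}\min\Big\{1,\frac1{2t\mu_h^\pi}\Big\}.
$$

By a change of measure,

$$
z:=\mathbb EZ=\sum_h\mathbb E_\pi\Big[\mathbf 1\{\text{no cut before }h,\ \sigma\le h\}\min\Big\{1,\frac1{2t\mu_h^\pi}\Big\}\Big].
$$

Since $2\mu\ge\lambda$, we have $\mathbb E_Gz\le u(t)$, which proves (ii).

For (i), we use only that $\mu_h(\bar\pi_h(s)\mid s)\ge1/2$, so that a cut at $h$ implies $\sigma\le h$. The formula for $z$ yields three bounds.

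- The term at the first cut gives $\mathbb P_\pi(\text{some cut})\le z$. Hence $|\mathbb EY-D^\pi|\le Hz$.
- The term $h=H$ gives $\mathbb E[(W_H^\pi)^2\mathbf 1\{\sigma\le H\}]=\mathbb E_\pi[W_H^\pi\mathbf 1\{\sigma\le H\}]\le\bar Wz$.
- The term $h=\sigma$ gives $d^\pi\le2tz$. Hence $\mathbb E[(W_H^{\bar\pi})^2\mathbf 1\{\sigma\le H\}]\le2^Hd^\pi\le2\bar Wz$.

Thus $\mathbb EY^2\le3H^2\bar Wz$, while $|Y|$ and $Z$ are at most $H\bar W$. Apply (B.2) with $B=2H\bar W/n$, and then (B.3). With probability at least $1-4e^{-L}$,

$$
|\hat D^\pi-D^\pi|\le\tfrac52Hz+2H\eta\le5H\hat z^\pi+12H^2\eta .\qquad∎
$$

### B.5 Correctness and Sample Complexity

By Lemma 2(i), all reported error bounds hold except with probability $\sum_i\delta/(4i^2)\le\delta/2$. On this event, every stored estimate has error at most $84H^2\eta\le g/8$. By induction, $\Pi_\ell$ contains $\pi^\star$ and all its members have gap at most $H2^{-\ell}$. So the output is $\epsilon$-optimal.

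Consider an epoch that begins with this invariant, and note that $g>\epsilon$. By Lemma 1, if $c$ is large enough, then $u(t)\le\eta$ for all $t\ge T/4$ and all nonempty $G\subseteq\Pi_\ell$. For such $t$, Lemma 2(ii) and Markov's inequality show that each call at least halves $|G|$ in conditional expectation. After $J$ calls, $G$ is nonempty with probability at most $|\Pi|2^{-J}\le\delta/(2\iota)$.

Hence, with probability at least $1-\delta$, the output is correct and every epoch ends with $2t\le T$. There are then $O(\iota J\log T)$ calls, so $J$ and every $L$ are $O(\beta)$. With $L$ replaced by this bound, the cost bound of Lemma 2 at least doubles with $t$ and doubles with each epoch. The total is therefore

$$
O\Big(J\cdot H\beta\,T\min\{T,\kappa\}^{H-1}\cdot\frac{H^2}\epsilon\Big),
$$

which proves Theorem 2. ∎

## C Proofs of the Corollaries

When $2m+1<S$, we add unreachable states to the instances of Theorem 1.

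**Corollary 1.** The upper bound follows from Theorem 2. For the lower bound, take family (b) with

$$
m=\lfloor(S-1)/2\rfloor,\qquad k=\big\lceil\max\{1/\epsilon,\ 16m^{1/H}\log(16Hm)\}\big\rceil .
$$

The assumption on $S$ gives (4.1). Since $\rho_\Pi+U_\Pi+1/\epsilon\le69Hk$, Theorem 1 gives the claim. ∎

**Corollary 2.** Under either constraint $T\le c_Hr$, so Theorem 2 gives the upper bound. For the lower bound, take family (b) with $k=\lfloor r/(64H)\rfloor$ under the first constraint. Under the second, take family (a) with $k=\lfloor r/16\rfloor$, so that $C_\Pi\le1+r\epsilon/2\le r\epsilon$. In both cases set

$$
m=\Big\lfloor\min\Big\{\frac{S-1}2,\ \Big(\frac k{48H\log k}\Big)^H\Big\}\Big\rfloor .
$$

Then $\log(16Hm)\le3H\log k$, which gives the first condition of (4.1). The second holds for large enough $c_H$. Theorem 1 now gives the claim. ∎

**Corollary 3.** Run Algorithm 1 with the estimator of Appendix B.4 for every $t$, changing only $\mu$. Let $y(s)=\sum_{a\ne\bar\pi(s)}\sqrt{\lambda(s,a)}$. Give probability $1/2$ to $\bar\pi(s)$ and $\sqrt{\lambda(s,a)}/(2y(s))$ to each other action. If $y(s)=0$, play $\bar\pi(s)$. Property (i) is unchanged, and

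$$
\mathbb E_Gz\le\mathbb E_{s\sim w_1}[y(s)^2]/t .
$$

Every exploration policy has distribution $w_1(s)\nu(a\mid s)$ for some $\nu$. By Cauchy–Schwarz,

$$
\mathbb E_s[y(s)^2]\le\mathbb E_s\sum_{a\ne\bar\pi(s)}\frac{\lambda(s,a)}{\nu(a\mid s)}\le\mathbb E_G\sum_{s,a}\frac{(\phi^\pi(s,a)-\phi^{\bar\pi}(s,a))^2}{w_1(s)\nu(a\mid s)} .
$$

As after (B.4), the infimum of the right side over $\nu$ is at most $4g^2\rho_\Pi$. So $\mathbb E_Gz\le\eta$ once $t\ge1+2800g\rho_\Pi$. By the argument of Appendix B.5, the epoch with parameter $g$ costs $\widetilde O(\rho_\Pi+1/g)$ samples. Summing over epochs proves the claim. ∎
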